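# A short proof that the cardinality constrained minimum cut problem is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph with positive integer edge weights, two vertices $s$ and $t$ and an integer $p$, the problem MinCutCard asks for a cut of minimum weight among those that separate $s$ from $t$ and have at most $p$ edges. Bentz, Costa, Derhy and Roupin proved that it is strongly $\mathcal{NP}$-hard. We give a simpler proof, directly from Clique. The graph is the vertex-edge incidence graph of the input together with a source and a sink, a network known from flow interdiction, and the analysis is one counting argument. The proof holds in simple undirected bipartite graphs and in acyclic directed graphs, with only two distinct weights. The same count reproves the strong $\mathcal{NP}$-hardness of the cardinality constrained multicut problem in directed stars.

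*Key words:* Minimum Cut, Multicut, Cardinality Constraint, Clique, $\mathcal{NP}$-hardness

## 1 Introduction

In [1], Bentz et al. answer a question of Bruglieri et al. [3] by proving that MinCutCard is strongly $\mathcal{NP}$-hard. An instance of its decision version consists of a graph with positive integer edge weights $w$, two vertices $s$ and $t$, and two integers $p$ and $B$. A *cut* is a set $C$ of edges that meets every (directed) path from $s$ to $t$, and the question is whether some cut satisfies $|C|\le p$ and $w(C)\le B$. In MinMultiCutCard, several source-sink pairs are given and $C$ must be a *multicut*, i.e. a cut for each pair.

The proof in [1] starts from Bisection. It attaches to each vertex a long path held together by edges too heavy to be cut, uses three weight values, and combines the two bounds to force a balanced partition. For directed graphs, a second proof follows from the work of Kratsch et al. [8, Sections 1 and 6]. It starts from a hardness theorem of Chen and Kanj [4] on constrained minimum vertex covers in bipartite graphs, passes to a cut problem with two budgets, and then simulates these budgets with bundles of parallel arcs and prohibitive weights.

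Our proof is a single reduction from Clique, whose $\mathcal{NP}$-completeness [7] is the only result we use. It needs no attached paths, parallel bundles or prohibitive weights. The weight bound allows at most $q$ vertices of the input graph to be selected, and the cardinality bound can then be met only if they form a clique of size $q$.

The ingredients come from work on related problems. Wood [9] reduces Clique to network flow interdiction by subdividing edges. The graph we use, and the cut we associate with a set of vertices, are those of Chestnut and Zenklusen [5, Section 3], who study the same interdiction problem with costs and capacities in $\{1,\infty\}$. The value of our cardinality bound appears in a reduction of Fomin et al. [6] for vertex separators, and our final inequality is used by Bonnet and Cabello [2, Theorem 1] for cuts made of both vertices and edges. What we add is the observation that this graph, with two suitable weights and no further gadget, already handles a criterion in which *every* edge counts for one. We also read the clique off an arbitrary feasible cut, so the exchange arguments of [2, 5] are not needed.

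Section 2 proves the theorem on simple cuts (Theorem 1 of [1]). Section 3 applies the same count to multicuts in directed stars (Theorem 7 of [1]).

## 2 Simple cuts with a cardinality constraint

**Theorem 1** MinCutCard *is strongly $\mathcal{NP}$-hard, even in simple undirected bipartite graphs with two distinct edge weights.*

**PROOF.** An instance of Clique is a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, together with an integer $q$. Deciding whether $G$ has $q$ pairwise adjacent vertices is $\mathcal{NP}$-complete [7]. We may suppose that $q\ge4$ and $\binom q2\le m$, since the other instances can be decided in polynomial time. For $K\subseteq V$, let $m(K)$ be the number of edges of $G$ with both endpoints in $K$.

Build a graph $H$ by subdividing each edge $e$ of $G$ with a new vertex $x_e$, joining a source $s$ to every $v\in V$, and joining a sink $t$ to every $x_e$ (see Figure 1). The edges at $s$ have weight $m+1$ and all the others have weight 1. Set

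$$p=q+m-\binom q2,\qquad B=(m+1)q+m.$$

The graph $H$ is simple and bipartite, with $V\cup\{t\}$ as one side. It is built in polynomial time and all the numbers are polynomially bounded. So it suffices to show that $G$ has a clique of size $q$ if and only if $H$ has a cut $C$ with $|C|\le p$ and $w(C)\le B$.

```
     m+1       1
   +------ u ------+
   |               |       1
   s              x_e --------- t
   |               |
   +------ v ------+
     m+1       1
```

Figure 1. The part of $H$ corresponding to an edge $e=uv$ of $G$

Let $K$ be a clique of size $q$, and let $C$ be the cut formed by the edges of $H$ with exactly one endpoint in

$$\{t\}\cup K\cup\{x_e : e \text{ has an endpoint in } K\}.$$

It contains $q$ edges at $s$. Of the three edges at $x_e$, it contains none if both endpoints of $e$ are in $K$, only $vx_e$ if $v$ is the sole endpoint outside $K$, and only $x_et$ if both endpoints are outside $K$. Hence $|C|=q+m-\binom q2=p$ and $w(C)\le(m+1)q+m=B$.

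Conversely, let $C$ be any cut with $|C|\le p$ and $w(C)\le B$, and put $K=\{v\in V: sv\in C\}$. Since $B<(m+1)(q+1)$, the set $K$ has at most $q$ vertices. If an edge $e$ of $G$ has an endpoint $v\notin K$, then $C$ must meet the path $s,v,x_e,t$ in an edge at $x_e$. This gives $m-m(K)$ distinct edges of $C$, in addition to the $|K|$ edges at $s$. Thus

$$|K|\le q\qquad\text{and}\qquad |K|+m-m(K)\le p. \tag{$*$}$$

With $j=|K|$, the second inequality yields

$$\binom q2-q\;\le\; m(K)-j\;\le\;\binom j2-j.$$

If $j<q$, the left-hand side exceeds the right-hand side by $(q-j)(q+j-3)/2$, which is positive because $q\ge4$. So $j=q$ and $m(K)=\binom q2$, i.e. $K$ is a clique of size $q$. □

**Remark** The cut built from a clique is the set of edges between the two sides of a vertex partition. The theorem therefore also holds if cuts are required to have this form. It holds in acyclic directed graphs as well: orient the edges as $s\to v\to x_e\to t$. The cut built from a clique remains a cut, and the converse uses only directed paths.

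## 3 Multicuts with a cardinality constraint in directed stars

In [1], the next result is derived from the theorem of Chen and Kanj [4] through two intermediate vertex cover problems. It also follows directly from $(*)$. As in [1], a vertex may belong to several source-sink pairs.

**Theorem 2** MinMultiCutCard *is strongly $\mathcal{NP}$-hard in directed stars, even with two distinct arc weights.*

**PROOF.** Take $G$, $q$, $p$ and $B$ as in the proof of Theorem 1. The star has a center $O$, an arc $(v,O)$ of weight $m+1$ for each $v\in V$, and an arc $(O,x_e)$ of weight 1 for each $e\in E$. The source-sink pairs are the pairs $(v,x_e)$ such that $v$ is an endpoint of $e$. Again, the construction takes polynomial time and its numbers are polynomially bounded.

If $K$ is a clique of size $q$, select the arcs $(v,O)$ with $v\in K$ and the arcs $(O,x_e)$ such that $e$ has an endpoint outside $K$. They form a multicut with $p$ arcs and weight at most $B$.

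Conversely, let $C$ be a multicut with $|C|\le p$ and $w(C)\le B$, and put $K=\{v\in V:(v,O)\in C\}$. The weight bound gives $|K|\le q$. Whenever $e$ has an endpoint $v\notin K$, the pair $(v,x_e)$ forces $(O,x_e)\in C$. So $K$ satisfies $(*)$, and we have shown that such a set is a clique of size $q$. □

## 4 Conclusion

The two hardness theorems of [1] on cardinality constrained (multi)cuts follow from one fact: for $q\ge4$, a set of at most $q$ vertices spans at most $\binom q2-q$ more edges than it has vertices, with equality only for a clique of size $q$.

For MinCutCard, an input graph with $n$ vertices and $m$ edges gives an instance with $n+m+2$ vertices, $n+3m$ edges and weights in $\{1,m+1\}$. In comparison, the reduction of [1] produces $\Theta(n(n+m))$ vertices and edges, and its largest weight is $\Theta(n^2(n+m))$. Our reductions do not address planar graphs or rooted trees, the two cases raised at the end of [1].

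## References

[1] C. Bentz, M.-C. Costa, N. Derhy, F. Roupin. Cardinality constrained and multicriteria (multi)cut problems. Journal of Discrete Algorithms **7**(1) 102–111 (2009)

[2] É. Bonnet, S. Cabello. The complexity of mixed-connectivity. arXiv:2010.04799 (2020)

[3] M. Bruglieri, F. Maffioli, M. Ehrgott. Cardinality constrained minimum cut problems: complexity and algorithms. Discrete Applied Mathematics **137** 311–341 (2004)

[4] J. Chen, I.A. Kanj. Constrained minimum vertex cover in bipartite graphs: complexity and parameterized algorithms. Journal of Computer and System Sciences **67** 833–847 (2003)

[5] S.R. Chestnut, R. Zenklusen. Hardness and approximation for network flow interdiction. arXiv:1511.02486 (2015)

[6] F.V. Fomin, P.A. Golovach, J.H. Korhonen. On the parameterized complexity of cutting a few vertices from a graph. arXiv:1304.6189 (2013)

[7] R.M. Karp. Reducibility among combinatorial problems. In Complexity of Computer Computations, Plenum Press, 85–103 (1972)

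[8] S. Kratsch, S. Li, D. Marx, M. Pilipczuk, M. Wahlström. Multi-budgeted directed cuts. arXiv:1810.06848 (2018)

[9] R.K. Wood. Deterministic network interdiction. Mathematical and Computer Modelling **17**(2) 1–18 (1993)
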